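# Existence of zero-order-hold tubes in rollout event-triggered control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust rollout event-triggered control (ETC) confines the control error to a tube, a bounded set that stays invariant although the next transmission may be anywhere from $1$ to $H$ steps away. If the actuator runs a model of the plant, a tube exists for every $H$. We determine the stabilizable LTI plants for which a zero-order hold (ZOH) achieves the same, assuming that the disturbance excites all nondecaying modes and leaving state and input constraints aside. The eigenvalues outside the unit disc must be real and positive, their modes must be fully actuated, and the undamped oscillations must be controllable, at every sampling period, through the remaining input directions. Integrators and the lengths of Jordan chains on the unit circle play no role. This condition is necessary for arbitrary nonlinear error feedbacks and sufficient with linear ones. For plants without eigenvalues outside the unit disc, we also give a finite rank test for each fixed $H$. Finally, we show that the linear matrix inequality used so far to design the tube can fail at $H=2$ for a plant that has a tube for every $H$.

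## I. Introduction

Rollout ETC [2] selects transmission times and control updates by solving an optimal control problem in a receding horizon, which lets it respect a prescribed bandwidth. Wildhagen and Allgöwer [1] extended it to disturbed plants with output feedback, building on tube-based model predictive control [3]. Their guarantees rest on a $[1,H]$ robust control invariant (RCI) set. Because the schedule is reoptimized in every step, the time of the next transmission is unknown when an input is sent. One input must therefore keep the error in this set for each of the next $H$ steps. The lower the bandwidth, the larger $H$ has to be.

However, such a set need not exist. Three actuators are considered in [1]. For the prediction-based and the local measurement actuator, stabilizability guarantees existence for every $H$ (see also [4]). For the ZOH actuator, which is the cheapest, only a sufficient linear matrix inequality (LMI) is given. If the LMI is infeasible, the designer cannot tell whether a better feedback would do or whether different hardware is needed. This raises the question of which plants admit a ZOH tube for every $H$.

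The literature on aperiodic sampling and bounded packet loss (see [5] for an overview) mostly provides numerical tests for a given plant and a given bound, e.g., [6], [7]. Set iterations apply as well [8], and have recently been developed for holds of known length [9]. Such tests do not describe the class of plants in question. They also leave open whether linear feedback suffices, which is false for general uncertain systems [10]. That arbitrarily long intervals can be tolerated by certain scalar plants was observed in [11], and feedforward systems were stabilized under perturbed sampling schedules in [12]. With a generalized hold, stability can be preserved under any sampling pattern [13]. Exact controllability tests under data losses were derived in [14], but there the input is zero during a loss and may depend on the entire loss sequence.

In this article, we answer the question for arbitrary numbers of states and inputs, provided that the disturbance excites all nondecaying modes. First, we derive a certificate that rules out a tube for every feedback. Second, we construct linear error feedbacks. Third, we show that the two match, which yields an algebraic characterization (Theorem 10). To our knowledge, no such characterization was known. For plants without eigenvalues outside the unit disc, the same tools settle each fixed $H$ (Theorem 13). They also identify a class of plants for which the LMI must eventually fail although tubes exist (Theorem 14).

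The constructions adapt three known ideas. We append modes one at a time with small gains, as in low-gain integral control and forwarding [15], [16], [12]. Our Lyapunov function for oscillations is an instance of the negative imaginary inequality, which is preserved by a ZOH [17]. The reduction to periodic schedules by the Skolem–Mahler–Lech theorem follows [14].

Section II introduces the setup. Section III contains the certificate and Section IV the feedback constructions. The main results are stated in Section V and illustrated in Section VI, and Section VII concludes. Longer proofs are deferred to the Appendix.

We write $\mathbb N_{[a,b]}$ for the integers in $[a,b]$, $\oplus$ for Minkowski addition and $|\cdot|$ for the standard Euclidean norm. A norm is called quadratic if it is induced by an inner product. For a polynomial $q$, $\|q\|_1$ is the sum of the moduli of its coefficients. We set $S_i(x):=1+x+\dots+x^{i-1}$, so that $S_i(x)(x-1)=x^i-1$. Conditions on matrices of dimension zero hold trivially.

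## II. Setup

### A. Control error

We consider the error system

$$e(k+1)=Ae(k)+Bu(k)+Ld(k),\qquad d(k)\in\mathbb D, \tag{1}$$

with $e(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. In [1], $e$ is the difference between the estimated and the nominal plant state, and $u$ is the difference between the applied and the nominal input. The matrix $L$ is the observer gain, and $\mathbb D=C\Psi\oplus\mathbb V$, where $C$ is the output matrix and $\Psi$ and $\mathbb V$ bound the estimation error and the measurement noise. As in [1], $d$ ranges freely over $\mathbb D$.

**Assumption 1.** The pairs $(A,B)$ and $(A,L)$ are stabilizable. The set $\mathbb D$ is compact and convex, contains the origin, and has nonempty interior.

In [1], $(A,L)$ is stabilizable because $A-LC$ is Schur, so the assumption holds whenever $\mathbb V$ has nonempty interior. State feedback with a full-dimensional disturbance corresponds to $L=I$.

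### B. ZOH actuator and tubes

If $u$ is held for $i$ steps, the error moves from $e$ to $A^ie+S_i(A)Bu+\delta$, where $\delta\in\Delta_i:=\bigoplus_{j=0}^{i-1}A^jL\mathbb D$. The sets $\Delta_i$ increase with $i$.

**Definition 2.** A nonempty bounded set $\Omega\subseteq\mathbb R^n$ is an *$H$-tube* if for every $e\in\Omega$ there exists $u\in\mathbb R^m$ such that

$$\{A^ie+S_i(A)Bu\}\oplus\Delta_i\subseteq\Omega\qquad\forall i\in\mathbb N_{[1,H]}. \tag{2}$$

This is the plant component of a $[1,H]$ RCI set [1, Definition 4] for the ZOH actuator, with the constraints removed. Neither convexity of $\Omega$ nor regularity of the map $e\mapsto u$ is required.

**Definition 3.** A gain $K$ is *$H$-stabilizing* for $(A,B)$ if the matrices $A^i+S_i(A)BK$, $i\in\mathbb N_{[1,H]}$, are strict contractions in a common norm. It is *quadratically $H$-stabilizing* if this norm can be chosen quadratic.

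By a Schur complement, a quadratically $H$-stabilizing gain $K=YX^{-1}$ exists if and only if the LMI

$$\begin{bmatrix}X&A^iX+S_i(A)BY\\ (A^iX+S_i(A)BY)^\top&X\end{bmatrix}\succ0\qquad\forall i\in\mathbb N_{[1,H]} \tag{3}$$

is feasible. This is the condition of [1, Lemma 6]. If $K$ is $H$-stabilizing with contraction factor $\rho$, the ball of radius $\max_{\delta\in\Delta_H}\|\delta\|/(1-\rho)$ satisfies (2) with $u=Ke$, as required in [1, Lemma 5]. Hence,

$$\text{(3) is feasible}\ \Rightarrow\ \text{an $H$-stabilizing gain exists}\ \Rightarrow\ \text{an $H$-tube exists}. \tag{4}$$

**Remark 4.** Definition 2 also covers controllers with memory. Suppose a causal controller, unaware of the next transmission time, keeps $e$ in one bounded set for all disturbances and all schedules with intervals of at most $H$. Then the errors reachable at transmission times form an $H$-tube. As for constraints, the ball above and its inputs scale linearly with $\mathbb D$. They fit into given neighborhoods of the origin when the uncertainty is small enough.

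### C. Core of the plant

We use real Jordan coordinates and omit the disturbance. Let $e_u\in\mathbb R^{n_u}$ collect all coordinates that belong to eigenvalues with $|\lambda|>1$. Each real Jordan block with $|\lambda|=1$ is a chain

$$z_1^+=Rz_1+D_1u,\qquad z_{j+1}^+=Rz_{j+1}+z_j+D_{j+1}u, \tag{5}$$

where $R=\pm1$ or $R$ is a planar rotation. Let $e_o\in\mathbb R^{n_o}$ collect the first elements $z_1$ of all chains with $\lambda\ne1$. Then

$$e_u^+=A_ue_u+B_uu,\qquad e_o^+=Ue_o+B_ou,$$

where $U$ is orthogonal and does not have the eigenvalue $1$. We call the pair $A_c:=\operatorname{diag}\{A_u,U\}$, $B_c:=[B_u^\top\ B_o^\top]^\top$ the *core* of the plant. No other coordinate drives the core. We therefore identify row vectors in core coordinates with their extensions by zero.

Finally, consider the quotients of two elements of $\operatorname{spec}(U)\cup\{1\}$. We denote by $N$ the least positive integer such that every root of unity among them is an $N$th root of unity.

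## III. Ruling out a tube

In this section, we derive an obstruction that resembles the Hautus test. It is applied to a weighted sum of the $i$-step systems, which is possible because they all receive the same input.

**Lemma 5.** Suppose Assumption 1 holds. Suppose there exist a polynomial $q(x)=\sum_{i=n}^Hc_ix^i$ with $\|q\|_1\le1$ and a row vector $w\ne0$, both possibly complex, such that

$$wq(A)=w,\qquad \sum_{i=n}^Hc_i\,wS_i(A)B=0. \tag{6}$$

Then no $H$-tube exists. If $L$ has full row rank, the sums may start at $i=1$.

*Proof.* The set $w\Delta_n\subseteq\mathbb C$ has a diameter $\gamma>0$. Otherwise, $wA^jL=0$ for all $j<n$, and thus for all $j$. The span of the vectors $wA^j$ would then contain a left eigenvector $v$ of $A$ with $vL=0$. Its eigenvalue satisfies $q(\lambda)=1$, hence $|\lambda|\ge1$, which contradicts stabilizability of $(A,L)$.

Let $\Omega$ be an $H$-tube and let $h$ be the diameter of $w\Omega$. Choose $s,s'\in w\Delta_n$ with $|s-s'|=\gamma$. If $w\Omega$ contains the translates of $w\Delta_n$ by $\zeta$ and by $\zeta'$, then $|\zeta-\zeta'\pm(s-s')|\le h$. The parallelogram law gives

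$$|\zeta-\zeta'|^2\le h^2-\gamma^2. \tag{7}$$

Now take $e,e'\in\Omega$ with inputs $u,u'$ as in (2). By (7), the numbers

$$\eta_i:=wA^i(e-e')+wS_i(A)B(u-u'),\qquad i\in\mathbb N_{[n,H]},$$

satisfy $|\eta_i|^2\le h^2-\gamma^2$. By (6), $w(e-e')=\sum_ic_i\eta_i$. Taking the supremum over $e,e'$ yields $h^2\le h^2-\gamma^2$, a contradiction. If $L$ has full row rank, $\Delta_1$ can be used in place of $\Delta_n$. ∎

The next result supplies the polynomials. Its proof is given in Appendix A.

**Lemma 6.** Let $M$ be a complex square matrix whose eigenvalues all have modulus greater than $1$, and let $\ell_0\in\mathbb N$.

1. There exists a real polynomial $q$, divisible by $x^{\ell_0}$, with $\|q\|_1<1$ and $q(M)=I$.
2. If no eigenvalue of $M$ is real and positive, there exists a polynomial $p$ with nonnegative coefficients, divisible by $x^{\ell_0}$, with $p(1)=1$ and $p(M)=I$.

## IV. Constructing an error feedback

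In this section, we first show that it suffices to stabilize the core. Second, we give an explicit gain for undamped oscillations.

### A. Reduction to the core

We will repeatedly use the following standard fact.

**Lemma 7.** Consider a compact family of block triangular matrices. Suppose that in each diagonal position, the blocks are strict contractions in a common (quadratic) norm. Then the same holds for the full matrices.

*Proof.* For two blocks, with $y'$ driving $y''$, take the norm $(\|y'\|^2+\epsilon^2\|y''\|^2)^{1/2}$ with small $\epsilon>0$. The general case follows by induction. ∎

Lemma 7 takes care of the stable modes. According to the next result, integrators and the remaining elements of the chains (5) impose no restriction on $H$ either. The proof is given in Appendix B.

**Lemma 8.** Suppose $(A,B)$ is stabilizable. If the core has a (quadratically) $H$-stabilizing gain, then so does $(A,B)$.

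### B. Undamped oscillations

An *$H$-pattern* is a sequence of integers $0=s_0<s_1<\dots<s_r=N$ with $s_k-s_{k-1}\le H$. There are finitely many $H$-patterns. Transmitting at these times in every period of length $N$ results in the *lifted pair*

$$\Big(A^N,\ \big[A^{N-s_1}S_{s_1-s_0}(A)B\ \ \cdots\ \ A^{N-s_r}S_{s_r-s_{r-1}}(A)B\big]\Big). \tag{8}$$

Consider $y^+=Uy+B'u$ for some input matrix $B'$, and let $E:=(I-U)^{-1}B'$. While $u$ is held, $y$ rotates about $Eu$, so the energy $|y-Eu|^2+|u|^2$ is conserved. At each transmission, we choose the input that minimizes it. This gives the following result, which is proven in Appendix C.

**Lemma 9.** Suppose the lifted pair of $(U,B')$ is controllable for every $H$-pattern. Then $K:=(I+E^\top E)^{-1}E^\top$ is $H$-stabilizing for $(U,B')$.

## V. Existence of tubes

### A. Arbitrarily long transmission intervals

We can now state the main result, whose proof is given in Appendix D. Let $Q$ be the orthogonal projector onto $\ker B_u$, with $Q=I$ if $n_u=0$.

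**Theorem 10 (Tubes for every $H$).** Under Assumption 1, the following are equivalent.

(a) For every $H\in\mathbb N$, there exists an $H$-tube.

(b) For every $H\in\mathbb N$, there exists an $H$-stabilizing gain.

(c) The core satisfies both of the following conditions:

- **(C1)** All eigenvalues of $A_u$ are real and positive, and $B_u$ has full row rank.
- **(C2)** No eigenvalue of $U$ is a root of unity, and $(U^N,B_oQ)$ is controllable.

The gain in (b) may depend on $H$. Since each eigenspace of a power $U^i$ lies in an eigenspace of $U^N$, (C2) says that $(U^i,S_i(U)B_oQ)$ is controllable for every sampling period $i$.

Thus, each unstable mode occupies one input direction. It can share this direction with an integrator chain of any length. It cannot share it with another unstable mode or with an undamped oscillation, however weak the instability is.

**Corollary 11.** Suppose Assumption 1 holds and $m=1$. Then an $H$-tube exists for every $H$ if and only if either $n_u=0$ and $N=1$, or $n_u=1$, $A_u>1$ and $n_o=0$.

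*Proof.* If $n_u\ge1$, then (C1) means $n_u=1$ and $A_u>1$, since $B_u\neq0$ by stabilizability. In this case $Q=0$, so (C2) means $n_o=0$. If $n_u=0$, then $(U,B_o)$ is controllable and $U$ has simple eigenvalues. Hence, (C2) holds if and only if none of them is a root of unity and those of $U^N$ are simple, that is, if and only if $N=1$. ∎

**Remark 12.** The obstruction does not rely on bursts of transmissions. The polynomials in Appendix D can be chosen divisible by any power $x^{\ell_0}$, and Lemma 5 uses (2) only where $c_i\ne0$. If (c) fails, imposing a fixed minimum inter-transmission interval therefore does not restore tubes for all $H$.

### B. A given maximum transmission interval

Without eigenvalues outside the unit disc, existence can be decided for each $H$. The proof is given in Appendix E.

**Theorem 13 (Tubes for a given $H$).** Suppose Assumption 1 holds, $n_u=0$ and $H\in\mathbb N$. Then the following are equivalent.

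(a) There exists an $H$-tube.

(b) There exists an $H$-stabilizing gain.

(c) The lifted pair (8) is stabilizable for every $H$-pattern.

Condition (c) would be necessary even if the whole schedule were known in advance. For these plants, not knowing the next transmission time therefore has no effect on the largest admissible $H$.

### C. Conservatism of the LMI

Next, we examine the first implication in (4). The proof is given in Appendix F.

**Theorem 14 (Feasibility of the LMI).** Suppose Assumption 1, (C1) and (C2) hold.

1. If $B_c$ has full row rank, then (3) is feasible for every $H$.
2. If $B_o$ does not have full row rank, then (3) is infeasible for all sufficiently large $H$.

The two cases are exhaustive if $n_u=0$ or $n_o=0$, and hence for single-input plants. If $n_o=0$, the LMI is feasible for every $H$ exactly when tubes exist for every $H$. If $n_o>0$, feasibility for every $H$ takes at least $n_o$ inputs, whereas tubes can exist with one.

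### D. Other actuators and continuous time

If the ZOH does not suffice, one may use an actuator that receives $\zeta\in\mathbb R^r$ and applies $W_j\zeta$ at $j$ steps after the transmission. We call this a *linear hold with $r$ parameters*. Its tubes are defined by (2), with $S_i(A)Bu$ replaced by $\Gamma_i\zeta$, where $\Gamma_i:=\sum_{j=0}^{i-1}A^{i-1-j}BW_j$.

**Proposition 15.** Suppose Assumption 1 holds. There exists $H_0$, depending only on $A$, such that no linear hold with $r<n_u$ parameters admits an $H_0$-tube. If $A$ has no eigenvalue on the unit circle, there is a linear hold with $r=n_u$ parameters that admits an $H$-tube for every $H$.

*Proof.* Take $q=\sum_ic_ix^i$ from part 1 of Lemma 6 with $M=A_u$ and $\ell_0=n$, and let $H_0:=\deg q$. The matrix $\sum_ic_i\Gamma_i$ has $r<n_u$ columns, so it is annihilated by some $w\ne0$ supported on the coordinates $e_u$. The proof of Lemma 5 applies with $\Gamma_i$ in place of $S_i(A)B$.

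For the second claim, let $A_u+B_uK_u$ be Schur, send $\zeta=e_u$ and set $W_j:=K_u(A_u+B_uK_u)^j$. The $i$-step closed-loop matrices are block triangular, with powers of two Schur matrices on the diagonal, and Lemma 7 applies. ∎

The latter hold is the prediction-based actuator of [1], restricted to the unstable modes. For plants without eigenvalues on the unit circle, it thus uses the fewest parameters possible.

Theorem 10 also has a counterpart for sampled-data systems, which is proven in Appendix G.

**Corollary 16.** Let $\dot e=\mathcal Ae+\mathcal Bu$ be stabilizable, and let $(\mathcal A_u,\mathcal B_u)$ be its part with eigenvalues in the open right half-plane. The following are equivalent.

(a) For all $0<\tau<T$, some gain $K$ renders the loop $u(t)=Ke(t_k)$, $t\in[t_k,t_{k+1})$, exponentially stable, uniformly over all sequences with $t_{k+1}-t_k\in[\tau,T]$.

(b) All eigenvalues of $\mathcal A$ in the closed right half-plane are real, and $\mathcal B_u$ has full row rank.

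## VI. Examples

First, the double integrator of [1] has an empty core. By Theorem 14, the LMI (3) is feasible for every $H$, beyond the values $H\le6$ computed there.

Second, consider a linearized frictionless pendulum on a cart, in continuous time. In the upright position, the eigenvalues are $0,0,\pm\omega$ with $\omega>0$. By Corollary 16, any bound on the sampling intervals can be tolerated. This is impossible in the hanging position, which has an undamped oscillation. It is also impossible for an upright double pendulum on a cart, which has two unstable modes.

Third, the obstruction can appear early. Let $A=\operatorname{diag}\{3,2\}$, $B=[2\ \ 1]^\top$ and $L=I$. This plant is controllable at every constant sampling period. Yet $q(x)=(5x-x^2)/6$ and $w=[1\ \ {-1}]$ satisfy (6), so there is no $2$-tube.

Finally, we solve the sampled harmonic oscillator

$$A=U=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad B=(I-U)E,\qquad E=\begin{bmatrix}1\\0\end{bmatrix},$$

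with $\theta\in(0,\pi)$ and $L=I$. Lemma 9 gives $K=[\tfrac12\ \ 0]$.

*An $H$-tube exists if and only if $U^j\ne I$ for all $j\in\mathbb N_{[1,2H]}$.* If $U$ has infinite order, then $N=1$ and Corollary 11 applies. Otherwise, $N$ is the order of $U$. The columns of the input matrix in (8) are then the sides of a closed polygon with $r$ distinct vertices $U^{-s_k}E$ on the unit circle. They span the plane if and only if $r\ge3$. An $H$-pattern with $r\le2$ exists if and only if $N\le2H$, so the claim follows from Theorem 13.

*The LMI (3) is feasible if and only if $H\theta<\pi$.* Let $\psi:=i\theta$ and $w_\pm:=[\cos\frac\psi2\ \ \pm\sin\frac\psi2]$. Then $w_+U^i=w_-$ and $w_+S_i(U)B=0$. Hence, (3) implies

$$0<w_+Xw_+^\top-w_-Xw_-^\top=2X_{12}\sin(i\theta)\qquad\forall i\in\mathbb N_{[1,H]},$$

which forces $H\theta<\pi$. Conversely, let $H\theta<\pi$. Under the gain $K$, the function $V(e)=\frac12e_1^2+e_2^2$ changes by $-\frac12(e_1^+-e_1)^2$ over a hold of length $i$. If $e\ne0$ and $e_1^+=e_1$, then $[\frac12e_1\ \ e_2]=\alpha w_-$ for some $\alpha\ne0$, and $e_1e_2$ increases by $2\alpha^2\sin\psi>0$. By compactness of the unit circle, $V(e)-\epsilon e_1e_2$ is a strict common Lyapunov function for small $\epsilon>0$.

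Table I compares the two limits.

**Table I.** Largest admissible $H$ for the oscillator.

| $\theta$ | LMI (3) | any $H$-tube |
|---|---|---|
| $\pi/3$ | 2 | 2 |
| $0.33\pi$ | 3 | 99 |
| $1$ | 3 | no limit |
| $2$ | 1 | no limit |

## VII. Summary and Outlook

Under Assumption 1, we characterized the plants for which a ZOH actuator admits a tube for every bound on the transmission intervals. Linear error feedback suffices for all of them, but a quadratic Lyapunov function does not. For all other plants, no feedback yields a ZOH tube once $H$ is large enough.

Several questions remain open. For plants that violate (C1) or (C2) and have $n_u>0$, our certificate bounds the largest admissible $H$ but need not determine it. Theorem 14 leaves out the multi-input plants for which $B_u$ and $B_o$ have full row rank while $B_c$ does not. Lastly, we did not optimize the size of the tubes, which decides whether they fit into given constraints.

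## Appendix

### A. Proof of Lemma 6

The polynomial $\chi(x):=\det(xI-M)\det(xI-\overline M)$ is real and monic, annihilates $M$, and has all its roots outside the closed unit disc. Let $r_\ell$ be the real polynomial of degree less than $\deg\chi$ with $x^\ell r_\ell\equiv1 \pmod\chi$. On polynomials modulo $\chi$, multiplication by $x$ acts as the companion matrix of $\chi$, whose inverse is Schur. Hence, $\|r_\ell\|_1\to0$, and $q:=x^\ell r_\ell$ proves part 1 for large $\ell$.

For part 2, note that $\chi(x)=|\det(xI-M)|^2>0$ for $x\ge0$. Pólya's theorem [18, Section 2.24] implies that a real polynomial that is positive on $[0,\infty)$ has only strictly positive coefficients after multiplication by a sufficiently high power of $1+x$. Fix such a product $g:=(1+x)^k\chi$ and define

$$p(x):=x^\ell\Big(r_\ell(x)+\frac{1-r_\ell(1)}{g(1)}\,g(x)\Big).$$

Then $p(1)=1$ and $p(M)=I$. Since $\deg r_\ell<\deg g$ and $\|r_\ell\|_1\to0$, the coefficients of $p$ are nonnegative for large $\ell$. ∎

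### B. Proof of Lemma 8

Starting from the core, we append the missing elements of the chains (5) one at a time, in increasing order within each chain. Let $y$ denote the coordinates treated so far, possibly none, and let $z$ denote the new element. Then

$$y^+=A_yy+B_yu,\qquad z^+=Rz+Gy+Du. \tag{9}$$

First, we find matrices $\Pi$ and $F$ such that

$$A_y\Pi+B_yF=\Pi R,\qquad FR=F,\qquad G\Pi+DF=-R. \tag{10}$$

If $R\ne1$, then $z=z_{j+1}$ with $j\ge1$. Its predecessor $z_j$ is part of $y$ and drives no other part of $y$. The matrix $J$ that embeds $z_j$ into $y$ thus satisfies $A_yJ=JR$ and $GJ=I$, and we take $\Pi:=-JR$, $F:=0$. If $R=1$, we use that (9) is a quotient of $(A,B)$ and hence stabilizable. By the Hautus test at $1$, the matrix $\left[\begin{smallmatrix}A_y-I&B_y\\G&D\end{smallmatrix}\right]$ has full row rank, so (10) is again solvable.

Second, let $K$ be $H$-stabilizing for $(A_y,B_y)$ in the norm $\|\cdot\|$, with closed-loop matrices $M_i$. For $\epsilon\in(0,1/H)$, we set

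$$\tilde y:=y-\epsilon\Pi z,\qquad u:=K\tilde y+\epsilon Fz.$$

The trajectory from $(y,z)$ under the held input $u$ is the sum of two trajectories. The first starts at $(\tilde y,0)$ with input $K\tilde y$. After $i$ steps it equals $(M_i\tilde y,C_i\tilde y)$, where $C_i$ does not depend on $\epsilon$. The second starts at $(\epsilon\Pi z,z)$ with input $\epsilon Fz$. By (10) and induction on $i$, it equals $(\epsilon\Pi R^iz,(1-i\epsilon)R^iz)$. After a hold of length $i$, we therefore have

$$z^+=(1-i\epsilon)R^iz+C_i\tilde y,\qquad \tilde y^+=(M_i-\epsilon\Pi C_i)\tilde y+i\epsilon^2\Pi R^iz. \tag{11}$$

Since $R$ is orthogonal, there exist $c>0$ and $\rho\in(0,1)$ such that, for all small $\epsilon$ and all $i\in\mathbb N_{[1,H]}$,

$$\begin{bmatrix}\epsilon|z^+|\\ \|\tilde y^+\|\end{bmatrix}\le\begin{bmatrix}1-\epsilon&c\epsilon\\ c\epsilon&\rho\end{bmatrix}\begin{bmatrix}\epsilon|z|\\ \|\tilde y\|\end{bmatrix} \tag{12}$$

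holds componentwise. The matrix in (12) is symmetric and nonnegative, and its spectral norm is less than $1$ if $c^2\epsilon<1-\rho$. Hence, the new gain is $H$-stabilizing in the norm $(\epsilon^2|z|^2+\|\tilde y\|^2)^{1/2}$, which is quadratic if $\|\cdot\|$ is.

Finally, we append the coordinates with $|\lambda|<1$ without feeding them back, and apply Lemma 7. ∎

### C. Proof of Lemma 9

Since $S_i(U)B'=(I-U^i)E$, a hold of length $i$ gives $y^+-Eu=U^i(y-Eu)$. It thus conserves $\mathcal E(y,u):=|y-Eu|^2+|u|^2$. The unique minimizer of $\mathcal E(y,\cdot)$ is $u=Ky$, and it is characterized by

$$E^\top(y-Eu)=u. \tag{13}$$

The positive definite quadratic form $V(y):=\mathcal E(y,Ky)$ therefore satisfies

$$V(y^+)\le\mathcal E(y^+,Ky)=V(y),$$

with equality only if $Ky^+=Ky$.

First, we show that $V$ cannot stay constant and positive along an infinite schedule $0=t_0<t_1<\cdots$ with intervals of at most $H$. If it did, the input would have one constant value $u$. With $\xi:=y(0)-Eu$, (13) would give

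$$f(t_k)=0\quad\forall k,\qquad\text{where } f(t):=E^\top U^t\xi-u.$$

Here $\xi\ne0$, because $\xi=0$ implies $u=0$ and $y(0)=0$.

We use the Skolem–Mahler–Lech theorem in the following form [19, Chapter 2]. If the $\mu_l$ are distinct nonzero complex numbers and no quotient of two different ones is a root of unity, then a sequence $j\mapsto\sum_l\alpha_l\mu_l^j$ vanishes identically or has finitely many zeros. By the choice of $N$, this applies to each component of $j\mapsto f(s+Nj)$, for every residue $s$.

Let $Z$ be the union of the residue classes modulo $N$ on which $f$ vanishes identically. It contains $t_k$ for all large $k$. Being periodic, it has gaps of at most $H$. After replacing $\xi$ by $U^s\xi$ for some $s\in Z$, we may assume that $0\in Z$. Then $Z\cap[0,N]$ is an $H$-pattern. The blocks of its lifted input matrix are

$$P_k=(U^{N-s_k}-U^{N-s_{k-1}})E. \tag{14}$$

Since $U^\top=U^{-1}$, we obtain for all $j\ge0$ and all $k$

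$$\big(\xi^\top U^{-(j+1)N}P_k\big)^\top=f(jN+s_k)-f(jN+s_{k-1})=0.$$

By the Cayley–Hamilton theorem, $\xi$ is orthogonal to the reachable subspace of the lifted pair. This contradicts controllability.

Second, the closed-loop matrices $M_i$, $i\in\mathbb N_{[1,H]}$, are nonexpansive in the norm $V^{1/2}$. Let $\mathcal M_j$ be the set of their products with $j$ factors, with $\mathcal M_0=\{I\}$. Suppose every $\mathcal M_j$ contained a matrix of norm $1$. Then $V$ would equal $1$ along arbitrarily long finite schedules. By compactness of $\{V=1\}$ and a diagonal argument, it would equal $1$ along an infinite one, which we have excluded. Hence, for some $\ell$, all matrices in $\mathcal M_\ell$ have norm less than $1$. The norm

$$\|y\|:=\sum_{j=0}^{\ell-1}\max_{M\in\mathcal M_j}V(My)^{1/2} \tag{15}$$

then satisfies $\|M_iy\|<\|y\|$ for all $y\ne0$ and all $i\in\mathbb N_{[1,H]}$. ∎

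### D. Proof of Theorem 10

The implication (b)⇒(a) is part of (4).

*(c)⇒(b).* Fix $H$. If $n_u>0$, let $a$ be the largest eigenvalue of $A_u$ and let $\kappa:=1/S_H(a)$. By (C1), there exists $K_u$ with $B_uK_u=(1-\kappa)I-A_u$. Then

$$A_u^i+S_i(A_u)B_uK_u=I-\kappa S_i(A_u). \tag{16}$$

For $i\in\mathbb N_{[1,H]}$, these matrices are triangular in Jordan coordinates, with diagonal entries in $[0,1)$. By Lemma 7, they are strict contractions in a common quadratic norm.

Next, let $B':=B_oQ$. For any $H$-pattern, the blocks (14) sum to $(I-U^N)(I-U)^{-1}B'$. The factor in front of $B'$ commutes with $U^N$ and is invertible by (C2). Since $(U^N,B')$ is controllable, so is every lifted pair. Lemma 9 thus provides an $H$-stabilizing gain $K_o$ for $(U,B')$.

We apply $u=K_ue_u+QK_oe_o$ to the core. Because $B_uQ=0$, the closed loop is block triangular. Lemmas 7 and 8 now give (b).

*(a)⇒(c).* We show that each violation of (c) produces a solution of (6) for some $H$. Lemma 6 is used with $\ell_0=n$ throughout.

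1) Let $\lambda\neq1$ be an eigenvalue of $A$ that is a root of unity, or that satisfies $|\lambda|>1$ and $\lambda\notin(1,\infty)$. There exists $q=\sum_{i\ge n}c_ix^i$ with $c_i\ge0$ and $q(1)=q(\lambda)=1$. In the first case, take a monomial. In the second, use part 2 of Lemma 6 with $M=\lambda$. Then

$$\sum_ic_iS_i(\lambda)=\frac{q(\lambda)-q(1)}{\lambda-1}=0,$$

so a left eigenvector for $\lambda$ satisfies (6). This proves the eigenvalue conditions in (C1) and (C2).

2) For the rank conditions, it suffices to find a row vector $v\ne0$ and a polynomial $q=\sum_{i\ge n}c_ix^i$ such that

$$\|q\|_1\le1,\qquad vB_c=0,\qquad vq(A_c)=v. \tag{17}$$

Indeed, $w:=v(A_c-I)$ is then nonzero, satisfies $wq(A_c)=w$, and

$$\sum_ic_i\,wS_i(A_c)B_c=v\big(q(A_c)-q(1)I\big)B_c=(1-q(1))\,vB_c=0.$$

3) Suppose $v_uB_u=0$ for some $v_u\ne0$. Then (17) holds with $v=[v_u\ \ 0]$ and the polynomial from part 1 of Lemma 6 for $M=A_u$. This completes the proof of (C1).

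4) Suppose $(U^N,B_oQ)$ is not controllable. Then $v_oU^N=\mu v_o$ and $v_oB_oQ=0$ for some $v_o\ne0$ and $|\mu|=1$. By 1), $\mu\ne1$. Since $v_oB_o$ vanishes on $\ker B_u$, there exists $v_u$ with $v_uB_u+v_oB_o=0$.

The eigenvalues of $A_u$ are positive by 1), so $M:=A_u^N/\mu$ has no positive real eigenvalue. Take $p$ from part 2 of Lemma 6, or $p=x^n$ if $n_u=0$, and let $q(x):=p(x^N/\mu)$. Then $\|q\|_1=1$, $q(A_u)=I$ and $v_oq(U)=p(1)v_o=v_o$. Hence, $v=[v_u\ \ v_o]$ satisfies (17). This completes the proof of (C2). ∎

### E. Proof of Theorem 13

If (c) holds, the lifted pairs of $(U,B_o)$ are stabilizable, since they are quotients of the pairs (8). As $U$ is orthogonal, they are controllable. Lemmas 9 and 8 give (b), and (4) gives (a).

Now let $\Omega$ be an $H$-tube and suppose that (c) fails for some pattern. Then some $w\ne0$ annihilates the lifted input matrix and satisfies $wA^N=\mu w$ with $|\mu|=1$. Every left eigenvector in the span of the $wA^j$ has an eigenvalue of modulus $1$. As in Lemma 5, it follows that $w\Delta_n$ has a diameter $\gamma>0$.

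Start at $e\in\Omega$, repeat the pattern $n$ times, and choose the inputs according to (2). The inputs do not affect $we(nN)$, so

$$\{\mu^nwe\}\oplus w\Delta_{nN}\subseteq w\Omega\qquad\forall e\in\Omega.$$

By (7), the diameter $h$ of $w\Omega$ satisfies $h^2\le h^2-\gamma^2$, a contradiction. ∎

### F. Proof of Theorem 14

For part 1, take $\kappa$ as in Appendix D and choose $K$ with

$$B_cK=\operatorname{diag}\{(1-\kappa)I-A_u,\ \tfrac12(I-U)\}.$$

The closed-loop matrices of the core are block diagonal, with the blocks (16) and $\frac12(I+U^i)$. The latter have spectral norm less than $1$, because $U^i$ is orthogonal and does not have the eigenvalue $1$. Hence, $K$ is quadratically $H$-stabilizing for the core, and Lemma 8 applies.

For part 2, let $v\ne0$ be a real row vector with $vB_o=0$. Define

$$w:=v(U-I),\qquad w_i:=w(U^i-I)^{-1},\qquad \phi(R):=w(R+I)(R-I)^{-1}.$$

Then $w_iS_i(U)B_o=vB_o=0$, $w_iU^i=w_i+w$ and $2w_i+w=\phi(U^i)$.

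Suppose $X,Y$ solve (3), and let $X_o$ be the diagonal block of $X$ that belongs to $e_o$. The closed-loop matrices satisfy $M_iXM_i^\top\prec X$. Multiplying by $w_i$ and $w_i^\top$ gives $(w_i+w)X_o(w_i+w)^\top<w_iX_ow_i^\top$, that is,

$$\phi(U^i)\,X_ow^\top<0\qquad\forall i\in\mathbb N_{[1,H]}. \tag{18}$$

We claim that $0$ lies in the convex hull of the vectors $\phi(U^i)$, $i\ge1$. Otherwise, there is a nonzero linear functional $\sigma$ on their span with $\sigma(\phi(U^i))\le0$ for all $i\ge1$. Since $U$ is orthogonal, $U^{-i}$ is a limit of positive powers of $U$. Moreover, $\phi$ is continuous at $U^{-i}$, and $\phi(U^{-i})=-\phi(U^i)$. Thus $\sigma(\phi(U^i))\ge0$ as well. Then $\sigma$ vanishes on the span, a contradiction.

Hence, $0$ is a convex combination of finitely many $\phi(U^i)$. These vectors do not depend on $X$, so (18) is impossible for all sufficiently large $H$. ∎

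### G. Proof of Corollary 16

Suppose (a) holds. Fix $\tau>0$ and consider $A:=\exp(\mathcal A\tau)$ and $B:=\int_0^\tau\exp(\mathcal As)\,ds\,\mathcal B$. Under a gain for the interval $[\tau,H\tau]$, $H\ge2$, all sufficiently long products of the closed-loop matrices have spectral norm less than $1$. By (15) with $V(y)=|y|^2$, this gain is $H$-stabilizing for $(A,B)$. In particular, $(A,B)$ is stabilizable. Theorem 10, with $L=I$ and $\mathbb D$ a ball, shows that (C1) and (C2) hold for every $\tau$.

An eigenvalue of $\mathcal A$ with nonnegative real part and imaginary part $\omega>0$ would, for $\tau=\pi/\omega$, produce an eigenvalue of $A$ in $(-\infty,-1]$. This is excluded by (C1) and (C2). Furthermore, $B_u=\int_0^\tau\exp(\mathcal A_us)\,ds\,\mathcal B_u$ has full row rank, and hence so does $\mathcal B_u$.

Conversely, suppose (b) holds. With $\mathcal B_uK_u=-\kappa I-\mathcal A_u$, a hold of length $t$ acts on the unstable part as $I-\kappa\int_0^t\exp(\mathcal A_us)\,ds$. For small $\kappa>0$ and $t\in[\tau,T]$, these matrices are simultaneously triangular with diagonal entries in $(0,1)$, so Lemma 7 applies.

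We append the integrators $\dot z=Gy+Du$ one at a time, as in Appendix B. The Hautus test at $0$ provides $\Pi,F$ with $\mathcal A_y\Pi+\mathcal B_yF=0$ and $G\Pi+DF=-1$. Then (11) holds with $R=1$ and $t$ in place of $i$, and (12) holds with $1-\epsilon\tau$ in place of $1-\epsilon$. This again gives a common contraction for small $\epsilon$.

Finally, Lemma 7 takes care of the stable modes. Between samples, the state is bounded by a constant times the last sample, so uniform exponential stability follows. ∎
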